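# How Many Refits Is a Synchronization Worth?

Claude

*Autonomous unpublished manuscript*

### A Cube-Root Law for Subsample Bias Correction in Distributed Maximum Likelihood

Working paper • January 2027

## Abstract

Suppose $N=Km$ i.i.d. observations are divided among $K$ workers. Each worker may run a black-box estimator on at most $Q\ge4$ unweighted subsamples of its $m$ observations. We determine when these refits can reproduce the centralized estimator to first order, uniformly over a class of estimators with all-orders stochastic expansions. The class includes regular analytic maximum likelihood. With $\lambda=\min(m,\log_2Q)$ and $\Lambda=\lambda\log(em/\lambda)$, the threshold is
$$m\Lambda^2\asymp(\log N)^3.$$
A randomized linear jackknife attains it. Four refits and no Newton step therefore support $K$ of order $N(\log\log N)^2/(\log N)^3$.

The matching minimax lower bound holds for linear combinations of refits in one-parameter Gaussian models. It holds for all adaptive, nonlinear refit procedures when the nuisance dimension is unrestricted. For fixed-dimensional analytic likelihoods, with $m$ a large multiple of $\log N$, a linear jackknife needs $N^{\Omega(1)}$ refits at some worker. Four refits per worker followed by one Newton step suffice, as do polylogarithmically many adaptive refits.

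**Keywords:** maximum likelihood; distributed estimation; jackknife; extrapolation; oracle complexity; minimax lower bound.

**JEL codes:** C13, C15, C55.

## 1. Introduction

Averaging local maximum likelihood estimators (MLEs) reduces their variance but leaves their common bias. A network can remove this bias locally, by refitting on subsamples, or globally, by synchronizing for a Newton step. Refitting needs only the fitting routine. Synchronizing needs derivatives and another round of communication.

Both remedies are well studied at fixed order. The jackknife of Quenouille (1956) was extended to higher orders by Schucany, Gray and Owen (1971) and to split panels by Dhaene and Jochmans (2015). Jiao and Han (2020) and Koltchinskii and Li (2023) analyze such corrections for smooth functionals. In distributed estimation, Zhang, Duchi and Wainwright (2013) use a subsample correction, and Huang and Huo (2019) use a Newton step. Other methods need more than refits. Salehkaleybar, Sharifnassab and Golestani (2021) transmit gradients, while the high-order panel corrections of Bonhomme, Jochmans and Weidner (2026) and Beyhum et al. (2026) use the form of the likelihood.

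Our starting point is Boucher and GPT-6.1 (2026). They show that one Newton step supports $K=o(N^{7/8})$ after three local fits, and $K=o(N^{11/12})$ after seven. These are sufficient conditions. The authors ask for the finite-sample risk of high-order jackknife corrections, and for the frontier linking refits, synchronization, bytes and precision.

We determine the frontier between refits and precision, up to constants in the threshold, under an all-orders version of their expansion assumption. There are three main findings.

1. At bounded mean squared error, the least worst-case bias obtainable from $Q\ge4$ subsample refits is $\exp\{-\Theta((m\Lambda^2)^{1/3})\}$.
2. This law fixes the largest admissible number of workers. The lower bound covers every linear jackknife, even with a single parameter. When nuisance parameters are unrestricted, it covers every refit procedure.
3. For fixed-dimensional analytic likelihoods with $m$ a large multiple of $\log N$, one Newton step replaces polynomially many refits of a linear jackknife. Adaptive nonlinear use of refits also escapes the law there, so the restrictions in the second finding cannot simply be dropped.

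We know of no earlier matching bounds for bias correction in terms of the number of refits.

Several tools are borrowed. Randomized telescoping of split-sample differences comes from unbiased multilevel Monte Carlo (Rhee and Glynn, 2015; Blanchet and Glynn, 2015). That method draws arbitrarily large samples, whereas we must extrapolate to the unavailable sample sizes. Our use of Chebyshev polynomials resembles that of Wu and Yang (2019). Lemma 4.1 is a quantitative Sauer–Shelah induction, related to the partial identifiers of Wigderson and Yehudayoff (2016). Gaussian priors are a standard way to handle adaptive queries (Traub, Wasilkowski and Woźniakowski, 1988). Section 5 uses the determinant-doubling argument of Abbasi-Yadkori, Pál and Szepesvári (2011).

## 2. Model, procedures, and the frontier

### 2.1 Partitioning and refits

Let $X_1,\dots,X_N$ be i.i.d., and partition the indices into blocks $\mathcal D_1,\dots,\mathcal D_K$ of size $m$. A *model* consists of the law of the data, a target $\theta_0\in\mathbb R^p$, and a fitting routine that returns $\widehat\theta(S)$ on each nonempty index set $S$. We put $\widehat\theta(\varnothing)=0$ and write $\widehat\theta_N$ for the centralized fit. The routine may estimate nuisance parameters internally.

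A *$Q$-refit procedure* requests $\widehat\theta(S)$ for at most $Q$ subsets of each block, and then outputs an estimate. It may randomize, choose subsets adaptively, inspect the data, and communicate without limit. It knows $N$, $K$, $Q$ and the regularity constants, but it is not told the model.

The procedure is *linear* if its output is $\sum_S c_S\widehat\theta(S)$, where the possibly random coefficients are chosen independently of the data and the model. The delete-one, grouped, split-panel and higher-order jackknives are all linear.

We write $\|Y\|_q=(\mathbb E\|Y\|^q)^{1/q}$ for random vectors, $|c|_1=\sum_S|c_S|$ for coefficient arrays, and $L=\log N$. Unless stated otherwise, constants $c,C>0$ depend only on $p$ and the regularity constants. They may change between occurrences.

### 2.2 Regularity

**Assumption 2.1 (All-orders expansion).** For some $B\ge1$, $\|\theta_0\|\le B$. There are symmetric kernels $h_j$, square integrable on all diagonals, with $\mathbb E h_j(X,x_2,\dots,x_j)=0$. For every $S$ of size $n\ge1$ and every $r\ge1$,
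$$
\Big\|\widehat\theta(S)-\theta_0-\sum_{j=1}^{r-1}V_j(S)\Big\|_2\le B^r\Big(\sqrt{\frac rn}+\frac rn\Big)^r, \tag{1}
$$
where
$$V_j(S)=n^{-j}\sum_{i_1,\dots,i_j\in S}h_j(X_{i_1},\dots,X_{i_j}).$$

Let $\mathcal M(B)$ denote this class of models. The case $r=2$ is the usual linear expansion, with influence function $\psi=h_1$ and remainder of order $1/n$.

**Assumption 2.2 (Analytic likelihood).** The full parameter has dimension $p$, and $\|\theta_0\|\le B$. Moreover:

- The score $s(x,\cdot)$ extends holomorphically to the complex ball of radius $1/B$ about $\theta_0$. Its supremum norm $\bar s(x)$ there satisfies $\mathbb Ee^{\bar s(X)/B}\le2$.
- $\mathbb Es(X,\theta_0)=0$, and $\mathcal I=-\mathbb E\nabla s(X,\theta_0)$ satisfies $\|\mathcal I^{-1}\|\le B$.
- $\|\widehat\theta(S)\|_4\le B$. For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, with probability at least $1-c_\varepsilon^{-1}e^{-c_\varepsilon|S|}$, the fit is a root of the subsample score within $\varepsilon$ of $\theta_0$.

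The exponential-rate MLE over a compact interval, with $\theta_0$ in its interior, is an example. The next result is proved in Appendix A.

**Proposition 2.3.** *Assumption 2.2 implies Assumption 2.1, with a larger constant $B$.*

### 2.3 The frontier

Define
$$
\lambda=\min(m,\log_2Q),\qquad \Lambda=\lambda\log\frac{em}{\lambda},\qquad \boxed{\rho=(m\Lambda^2)^{1/3}.} \tag{2}
$$
For $Q\ge4$ we have $\log(em)\le\Lambda\le\rho\le m$.

**Theorem 2.4 (Refit frontier).** *Fix $p$ and $B\ge1$. The following statements hold for all large $N$ and all $Q\ge4$.*

*(i) If $\rho\ge CL$, there is a linear $Q$-refit procedure $\bar\theta$, in which each worker sends a single $p$-vector, such that*
$$\sup_{\mathcal M(B)}\sqrt N\,\|\bar\theta-\widehat\theta_N\|_2\le Cm^{-1/3}\longrightarrow0.$$

*(ii) If $\rho\le cL$, put $h=\min\{L,\sqrt{L^3/m}\}$. Then $h\ge\log L$, and every $Q$-refit procedure $\widetilde\theta$ satisfies*
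$$\sup_{\mathcal M(B)}\sqrt N\,\|\widetilde\theta-\theta_0\|_2\ge e^{ch}.$$
*A linear procedure with four refits makes the left side at most $e^{Ch}$.*

*(iii) For linear procedures and $p=1$, the lower bound in (ii) holds already over correctly specified one-parameter Gaussian models that satisfy Assumption 2.2 with absolute constants.*

Table 1: The threshold $\rho\asymp L$ for several budgets. No Newton step is used.

| Refits per worker | Critical order of $m=N/K$ |
|---|---|
| Fixed $Q\ge4$ | $L^3/(\log L)^2$ |
| $Q=L^b$, $b>0$ | $L^3/(\log L)^4$ |
| $Q=\exp(L^b)$, $0<b<1$ | $L^{3-2b}/(\log L)^2$ |
| $Q\ge N^b$, $b>0$ | $L$ |

## 3. A stable jackknife of growing order

This section concerns one worker under Assumption 2.1. Removing $r$ bias terms by extrapolation amplifies noise by a factor $\exp\{O(\sqrt{r^3/m})\}$. With $Q$ refits we can form corrections whose noise is $e^{-c\Lambda}$. Balancing these two factors gives $r\asymp\rho$.

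### 3.1 Expansion on a random subsample

Let $S$ contain each of the $m$ indices independently with probability $n/m$, where $n\in(0,m]$ is real. Set
$$
u=\frac{|S|}{n}-1,\qquad \widetilde V_i=(1+u)^iV_i(S),\qquad W_j=\sum_{i=1}^j\binom{-i}{j-i}u^{j-i}\widetilde V_i,
$$
with $\widetilde V_i=0$ if $S$ is empty. Thus $\widetilde V_i$ is the kernel sum normalized by $n^i$ instead of $|S|^i$.

**Lemma 3.1.** *(a) For $1\le r\le n$,*
$$\Big\|\widehat\theta(S)-\theta_0-\sum_{j<r}W_j\Big\|_2\le\big(C\sqrt{r/n}\big)^r.$$
*Consequently, $\|W_j\|_2\le(C\sqrt{j/n})^j$ when $j+1\le n$.*

*(b) For fixed $m$, $\mathbb EW_j$ is a polynomial in $1/n$ of degree less than $j$, with zero constant term.*

*Proof.* (a) Condition on a nonempty $S$. Subtracting (1) at consecutive orders gives
$$\|V_i(S)\|_2\le C^i(1+x)x^i,\qquad x=\sqrt{i/|S|}+i/|S|. \tag{3}$$
We have $\sum_{j<r}W_j=\sum_{i<r}(1-e_i(u))V_i(S)$, where
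$$e_i(u)=1-(1+u)^i\sum_{l=0}^{r-i-1}\binom{-i}{l}u^l.$$
The monomials of $e_i$ have degrees between $r-i$ and $r-1$. Their absolute coefficients sum to at most $4^r$.

If $|S|\ge n/2$, then (1) and (3) bound the conditional $L^2$ norm of the remainder by $C^r(\sqrt{r/n}+|u|)^r$. Bernstein's inequality gives $\|u\|_{2r}\le C\sqrt{r/n}$, so this event contributes the claimed amount.

If $|S|<n/2$, then $|u|\le1$, and (3) gives $\|\widetilde V_i\|_2\le C^i$ for $i<r$. The conditional norm of the remainder is therefore at most $C^r$, also when $S$ is empty. This event has probability at most $e^{-n/8}$. Finally, $e^{-n/16}\le(C\sqrt{r/n})^r$, because $e^{-x}\le(b/x)^b$ for $b,x>0$.

(b) The variable $W_j$ is a fixed linear combination of terms $(|S|/n)^b\widetilde V_i$ with $i\ge1$ and $b+i\le j$. Expand such a term over tuples of $b+i$ indices. A tuple with $v$ distinct entries contributes $n^{-b-i}(n/m)^v$ times a kernel expectation. That expectation vanishes when $v=b+i$. The remaining terms are positive powers of $1/n$ of degree less than $j$. □

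### 3.2 Corrections with little noise

Fix an integer $d\ge1$ and let $M=4d-2$. Given $t\in(0,1]$, independently discard each observation with probability $1-t$, and otherwise give it a uniform label in $\{1,\dots,M\}$. For a set $I$ of labels, let $S_I$ contain the observations with a label in $I$. Define
$$U_l(t)=\binom Ml^{-1}\sum_{|I|=l}\widehat\theta(S_I).$$
Each $S_I$ is a subsample of the kind in Lemma 3.1, with $n=tml/M$.

Let $\kappa_d,\dots,\kappa_{2d-1}$ be the Lagrange weights that extrapolate a polynomial in $1/l$, of degree less than $d$, from $l=d,\dots,2d-1$ to $1/l=0$. Put
$$
J(t)=\sum_l\kappa_lU_{2l}(t),\qquad D(t)=\sum_l\kappa_l\{U_{2l}(t)-U_l(t)\}. \tag{4}
$$
Every subsample used here has expected size at least $tm/4$.

We need a bound on such weights. For $j\le d$ nodes $l_i=d+i\sigma$, where $\sigma=\lfloor d/j\rfloor$ and $0\le i<j$, the weights are $\prod_{i'\ne i}l_i/(l_i-l_{i'})$. Their absolute sum is at most
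$$\frac{(4d/\sigma)^{j-1}}{(j-1)!}\le(8e)^j. \tag{5}$$
For $j=d$, the left side gives $\sum_l|\kappa_l|\le(4e)^d$.

**Lemma 3.2.** *Let $\bar\psi$ be the mean of $\psi(X_i)$ over the block. If $d\le c\,tm$, then*
$$\|D(t)\|_2\le C^d\Big(\frac d{tm}\Big)^{(d+1)/2},\qquad \|J(1)-\theta_0-\bar\psi\|_2\le\frac Cm.$$

*Proof.* Fix the data and the labels. For $|I|=l$,
$$u=\frac1l\sum_{b\in I}\Big(\frac{M|S_{\{b\}}|}{tm}-1\Big).$$
Likewise, $\widetilde V_i$ is $l^{-i}$ times a sum over $i$-tuples of labels in $I$. Hence
$$W_j=l^{-j}\sum_{b_1,\dots,b_j\in I}Z_j(b_1,\dots,b_j),$$
where $Z_j$ depends on neither $I$ nor $l$.

A tuple with $v$ distinct labels lies in a fraction $(l)_v/(M)_v$ of the sets $I$, where $(\cdot)_v$ denotes the falling factorial. The average $\overline W_j(l)$ over $|I|=l$ is therefore a polynomial in $1/l$ of degree less than $j$. This holds for every realization.

For $j\le d$, both $\sum_l\kappa_l\overline W_j(2l)$ and $\sum_l\kappa_l\overline W_j(l)$ equal the value of this polynomial at zero. Thus $\theta_0$ and all terms of order at most $d$ cancel in $D(t)$. Lemma 3.1(a) with $r=d+1$ gives the first bound.

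In $J(1)$, the first-order term is $\bar\psi$. For $2\le j\le d$, the extrapolated value of $\overline W_j$ can be computed from just $j$ nodes. By (5) and Lemma 3.1, its norm is at most $(C\sqrt{j/m})^j$. Including the remainder, we obtain
$$\|J(1)-\theta_0-\bar\psi\|_2\le\sum_{j=2}^{d+1}\big(C\sqrt{j/m}\big)^j\le C/m$$
when $d/m$ is small enough. □

### 3.3 The estimator

Choose an integer $r$ and a real number $a>0$. For $0\le j\le r$, set
$$y_j=1+j^2/a^2,\qquad t_j=1/y_j.$$
Let $\ell_j$ be the Lagrange basis polynomials for the nodes $y_j$, and define
$$v_j=\sum_{i\ge1}2^{-i}\ell_j(2^{-i}).$$
The worker draws an index $j$ with probability $|v_j|/|v|_1$ and returns
$$\boxed{\widetilde\theta=J(1)+|v|_1\operatorname{sign}(v_j)\,t_jD(t_j).} \tag{6}$$

This uses at most $2^{4d}$ refits. For $d=1$ it uses four: the full block, a random subsample, and the two parts of a random split of that subsample.

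**Proposition 3.3 (Finite-sample bias and remainder).** *There is a constant $C_1$ such that, if $d<r$, $a\le r$ and $C_1r^3\le ma^2$, then*
$$\|\mathbb E\widetilde\theta-\theta_0\|\le3(4e)^de^{\pi a-r}, \tag{7}$$
$$\|\widetilde\theta-\theta_0-\bar\psi\|_2\le\frac Cm+e^{\pi a}C^d\,\frac dm\Big(\frac dr\Big)^{(d-1)/2}. \tag{8}$$

*Proof.* We first bound the weights. For $j\ge1$,
$$\prod_{0\le i\le r,\ i\ne j}|i^2-j^2|=\tfrac12(r-j)!(r+j)!\ge\tfrac12(r!)^2.$$
Euler's product for $\sinh$ then gives
$$|\ell_0(0)|\le\frac{\sinh\pi a}{\pi a},\qquad |\ell_j(0)|\le\frac{2a^2}{a^2+j^2}\,\frac{\sinh\pi a}{\pi a}.$$
All nodes are at least one, so $|\ell_j(y)|\le|\ell_j(0)|$ on $[0,1]$. The identity $1+2\sum_{j\ge1}a^2/(a^2+j^2)=\pi a\coth\pi a$ yields
$$|v|_1\le\cosh\pi a\le e^{\pi a}. \tag{9}$$

The hypotheses imply $t_jm\ge ma^2/(2r^2)\ge C_1r/2$. For large $C_1$, Lemma 3.2 and (9) prove (8).

Increase $C_1$ if necessary. Lemma 3.1 then supplies one polynomial $P$, of degree less than $r$ and with $P(0)=0$, such that
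$$\|\mathbb E\widehat\theta(S)-\theta_0-P(1/n)\|\le e^{-r} \tag{10}$$
for every expected size $n$ in use. Put
$$G(y)=\sum_l\kappa_lP\Big(\frac{My}{2lm}\Big),\qquad \Delta(y)=\frac{G(y)-G(2y)}y.$$
Since $G(0)=0$, $\Delta$ is a polynomial of degree less than $r$.

Apart from the errors in (10), $J(1)$ has mean $\theta_0+G(1)$, and $t_jD(t_j)$ has mean $\Delta(y_j)$. Interpolation and telescoping give
$$\sum_jv_j\Delta(y_j)=\sum_{i\ge1}2^{-i}\Delta(2^{-i})=\sum_{i\ge1}\{G(2^{-i})-G(2^{1-i})\}=-G(1).$$
The polynomial part of the bias therefore cancels exactly. The errors in (10) carry total weight at most $3(4e)^de^{\pi a}$, which proves (7). □

**Corollary 3.4.** *For $Q\ge4$ and $m$ above a constant, a linear $Q$-refit estimator satisfies*
$$\|\mathbb E\widetilde\theta-\theta_0\|\le e^{-c\rho},\qquad \|\widetilde\theta-\theta_0-\bar\psi\|_2\le Cm^{-5/6}.$$

*Proof.* Let $c_0$ be small and $m\ge1/c_0$. Choose
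$$d=\max\{1,\lfloor\min(\tfrac14\log_2Q,c_0m)\rfloor\},\qquad x=\frac md,$$
$$a=\frac{d\log x}{12\pi},\qquad r=\big\lfloor(ma^2/C_1)^{1/3}\big\rfloor.$$
The refit budget is respected. Since $c\lambda\le d\le\lambda$ and $x\ge1/c_0$, we have $a\ge c\Lambda$ and $r\ge c\rho$.

For small $c_0$, we also have $r\ge dx^{1/3}\ge2(\pi a+4d)$. Proposition 3.3 applies, and (7) is at most $e^{-r/2}$. The second term in (8) is at most
$$x^{-5/6}(Cx^{-1/12})^d\le(d/m)^{5/6}2^{-d}\le m^{-5/6}.\qquad\square$$

## 4. A matching lower bound

Take $p=1$; larger $p$ follows by appending zero coordinates. In this section, set
$$d=\min\{m,\lfloor\log_2(Q+1)\rfloor\},$$
so that $d\log(em/d)\le2\Lambda$.

### 4.1 Few subsamples cannot cancel all low-order terms

A subcube of $\{0,1\}^m$ has codimension $j$ if it is obtained by fixing $j$ coordinates.

**Lemma 4.1.** *Suppose $w:\{0,1\}^m\to\mathbb R$ has fewer than $2^{d+1}$ nonzero entries. If its sum over every subcube of codimension at most $d$ lies in $[-1,1]$, then*
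$$|w|_1\le\Phi(m,d):=\sum_{j=0}^d2^j\binom mj.$$

*Proof.* We prove the statement for all integers $m,d\ge0$ by induction on $m$. If $m=0$ or $d=0$, there is at most one nonzero entry, and the claim holds.

Otherwise, split on the last coordinate to obtain $w_0$ and $w_1$. One of them, say $w_*$, has fewer than $2^d$ nonzero entries, so it satisfies the hypothesis for $(m-1,d-1)$. The sum $w_0+w_1$ satisfies it for $(m-1,d)$. Hence
$$|w|_1\le2|w_*|_1+|w_0+w_1|_1\le2\Phi(m-1,d-1)+\Phi(m-1,d)=\Phi(m,d).\qquad\square$$

### 4.2 Exact Gaussian calculations

Let the observations be standard normal. Let $\mathcal G$ be the class of smooth functions with $|g(0)|\le1$ and $\sup_x|g^{(i)}(x)|\le i!$ for all $i\ge1$. Write $\bar X_n$ for a mean of $n$ observations. For $g\in\mathcal G$, Taylor's theorem gives
$$\Big\|g(\bar X_n)-\sum_{i=0}^{r-1}\frac{g^{(i)}(0)}{i!}\bar X_n^i\Big\|_2\le\|\bar X_n^r\|_2\le(r/n)^{r/2}. \tag{11}$$
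The power $\bar X_n^i$ has the degenerate kernel $x_1\cdots x_i$. Thus $g(\bar X_S)$ satisfies Assumption 2.1 with $B=1$ and target $g(0)$.

For an integer $r\ge1$, put
$$H_r=\cosh\big(2r\min\{1,\sqrt{r/m}\}\big).$$

**Lemma 4.2.** *(a) Some bounded $g_0\in\mathcal G$ satisfies*
$$g_0(0)\ge e^{-5r},\qquad |\mathbb Eg_0(\bar X_n)|\le g_0(0)/H_r\quad(1\le n\le m).$$

*(b) For an absolute constant $C$, there are $g_1,\dots,g_d\in\mathcal G$ with $g_j(0)=0$ and*
$$\mathbb E[g_j(\bar X_n)X_1\cdots X_j]=\omega(n):=C^{-d}\Big(\frac d{n+d}\Big)^d\qquad(n\ge j).$$

*Proof.* (a) Let $k=\min(r,m)$ and let $T_r$ be the Chebyshev polynomial. Write
$$T(y)=T_r(2e^{k/m}y-1)=\sum_{j=0}^rb_jy^j.$$
The roots are positive, so $\sum_j|b_j|=|T(-1)|\le(2+4e)^r\le13^r$. Define
$$g_0(x)=e^{-5r}\sum_jb_j\cos\big(\sqrt{2kj}\,x\big).$$
All frequencies are at most $2r$, and $z^i\le i!e^z$. Hence $g_0\in\mathcal G$.

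We have $\mathbb Eg_0(\bar X_n)=e^{-5r}T(e^{-k/n})$, which has absolute value at most $e^{-5r}$ for $n\le m$. On the other hand, $e^{z^2/2}\ge\cosh z$ implies
$$e^{5r}g_0(0)=T(1)=T_{2r}(e^{k/(2m)})\ge\cosh(2r\sqrt{k/m})=H_r.$$

(b) For $1\le j\le i\le d$, let $\xi_i$ be Gamma$(i,1)$ and put $Z_i=\sqrt{2d\xi_i}$. Define
$$\phi_{ij}(x)=\mathbb E\big[(d/Z_i)^j\cos(Z_ix-j\pi/2)\big].$$
Because $Z_i\le d+\xi_i/2$, every $l\ge0$ satisfies
$$\frac{\sup|\phi_{ij}^{(l)}|}{l!}\le\mathbb E[(d/Z_i)^je^{Z_i}]\le(2e)^dd^{j/2}\frac{\Gamma(i-j/2)}{\Gamma(i)}\le C^d.$$
The last step uses the beta-function bound $\Gamma(i-j/2)\Gamma(j/2)/\Gamma(i)\le\pi$ and the inequality $\Gamma(b+1)\ge d^be^{-d}$.

Let $y=n/(n+d)$. Gaussian integration by parts gives
$$\mathbb E[\phi_{ij}(\bar X_n)X_1\cdots X_j]=n^{-j}\mathbb E\phi_{ij}^{(j)}(\bar X_n)=(d/n)^jy^i.$$
For the function $\sum_{i=j}^d(-1)^{i-j}\binom{d-j}{i-j}\phi_{ij}$, the same expectation is therefore
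$$(d/n)^jy^j(1-y)^{d-j}=(1-y)^d.$$
Subtract the value of this function at zero and multiply by a common factor $C^{-d}$ to obtain $g_j$. □

Call an array $c=(c_S)$ *admissible* if it is supported on at most $Q$ nonempty subsets of each block. Define
$$\mathcal E(c)=\frac1{d^2}\sum_{j=1}^d\mathbb E\Big(\sum_Sc_Sg_j(\bar X_S)\Big)^2.$$

**Lemma 4.3 (Large coefficients force large noise).** *There is an absolute constant $C_2$ such that, with $A=e^{C_2\Lambda}$, every admissible array satisfies*
$$|c|_1^2\le KA^2\mathcal E(c).$$

*Proof.* Consider one block. Put $w_S=c_S\omega(|S|)$ for its nonempty subsets, and choose $w_\varnothing$ so that $\sum_Sw_S=0$. Then $w$ has fewer than $2^{d+1}$ nonzero entries. Let
$$\widehat w(T)=\sum_{S\supseteq T}w_S,\qquad \mu=\max_{1\le|T|\le d}|\widehat w(T)|.$$

By inclusion–exclusion, the sum of $w$ over a subcube of codimension at most $d$ is bounded by $2^d\mu$ in absolute value. Lemma 4.1 gives $|w|_1\le(4em/d)^d\mu$. Since $\omega(n)\ge C^{-d}(d/2m)^d$ for $n\le m$, the coefficients $c_S$ in this block have absolute sum at most $e^{C\Lambda}\mu$.

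The products $X_T=\prod_{i\in T}X_i$ are orthonormal. For $|T|=j$, Lemma 4.2(b) gives
$$\mathbb E\Big[X_T\sum_Sc_Sg_j(\bar X_S)\Big]=\widehat w(T).$$
By Bessel's inequality, the sum of $\mu^2$ over the blocks is at most $d^2\mathcal E(c)$. Cauchy–Schwarz over the $K$ blocks finishes the proof. □

### 4.3 Linear and adaptive procedures

**Theorem 4.4.** *For every $r\ge1$, every $Q$-refit procedure satisfies*
$$\boxed{\sup_{\mathcal M(1)}\|\widetilde\theta-\theta_0\|_2\ge c\min\Big\{e^{-5r},\frac{H_r}{A\sqrt K}\Big\}.} \tag{12}$$
*For linear procedures, the supremum may be restricted to the one-parameter models in Theorem 2.4(iii).*

*Proof.* We construct models for which (1) holds with right side $22(r/n)^{r/2}$ at every order $r$. Dividing their parameters by $22$ places them in $\mathcal M(1)$ and changes only $c$.

**Linear procedures.** For $g\in\mathcal G$, put $f(x)=2x+g(x)$, so that $1\le f'\le3$. Consider the model
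$$X\sim\mathcal N(f^{-1}(\theta),1),\qquad\theta_0=g(0).$$
Its MLE is $f(\bar X_S)$, and (11) gives the expansion. The derivative bounds make $f^{-1}$ holomorphic and bounded on a disc of absolute radius about $\theta_0$. Together with Gaussian tail bounds, this verifies Assumption 2.2 with absolute constants.

Suppose a linear procedure has root mean squared error at most $\mathcal R$ on this family. Subtracting the case $g=0$ gives
$$\Big\|\sum_Sc_Sg(\bar X_S)-g(0)\Big\|_2\le2\mathcal R\qquad(g\in\mathcal G).$$
Apply this to $g_1,\dots,g_d$. Lemma 4.3 yields $\mathbb E|c|_1\le2A\sqrt K\,\mathcal R$. Applying it to $g_0$ and taking expectations gives
$$2\mathcal R\ge g_0(0)\big(1-\mathbb E|c|_1/H_r\big).$$
If $\mathbb E|c|_1\ge H_r/2$, then $\mathcal R\ge H_r/(4A\sqrt K)$. Otherwise, $\mathcal R\ge e^{-5r}/4$.

**Arbitrary procedures.** Let each observation be $\mathcal N(\mu,I_{\nu+1})$, with true mean $\mu=0$. The dimension $\nu$ will be large. The parameter of interest is
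$$F(\mu)=\mu_0+\frac\tau\nu\sum_{b=1}^\nu g_0(\mu_b)+\frac1{d\sqrt\nu}\sum_{j=1}^d\sum_{b=1}^\nu\gamma_{jb}\,g_j(\mu_b), \tag{13}$$
with nuisance parameters $\mu_1,\dots,\mu_\nu$. Its MLE is $F(\bar X_S)$, and $\theta_0=\tau g_0(0)$.

Give the $\gamma_{jb}$ independent standard normal priors. Set
$$\delta=\min\{e^{-5r},H_r/(2A\sqrt K)\},$$
and compare $\tau=0$ with $\tau=\delta/g_0(0)\le1$. The two targets are $0$ and $\delta$.

We first check the expansion. Remainders from different coordinates are i.i.d., and any i.i.d. variables $R_b$ satisfy
$$\Big\|\sum_b\gamma_bR_b\Big\|_2\le\Big\{\Big(\sum_b\gamma_b^2\Big)^{1/2}+\Big|\sum_b\gamma_b\Big|\Big\}\|R_1\|_2.$$
For fixed $\gamma$, the remainder of (13) is therefore at most $2+Z$ times the bound in (11), where
$$Z=\frac1{d\sqrt\nu}\sum_j\Big\{\Big(\sum_b\gamma_{jb}^2\Big)^{1/2}+\Big|\sum_b\gamma_{jb}\Big|\Big\}.$$
Since $\mathbb EZ\le2$, the required bound holds with prior probability at least $0.9$.

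Now condition on all the data and on the procedure's random seed. Under the prior, the possible refit values form a Gaussian vector. The two hypotheses have the same covariance $\Sigma$, and their means differ by a vector $\beta$. As $\nu\to\infty$, the law of large numbers gives, for every $c$ and $S$,
$$c^\top\Sigma c\longrightarrow\mathcal E(c),\qquad \beta_S\longrightarrow\frac{\delta\,\mathbb Eg_0(\bar X_S)}{g_0(0)}.$$

There are finitely many admissible families $\mathcal F$ of subsets. By Lemma 4.3, the limiting covariance is positive definite on each of them. Lemmas 4.2(a) and 4.3 show that, uniformly in $\mathcal F$,
$$\beta_{\mathcal F}^\top\Sigma_{\mathcal F}^{-1}\beta_{\mathcal F}
=\sup_{\operatorname{supp}c\subseteq\mathcal F}\frac{(c^\top\beta)^2}{c^\top\Sigma c}
\le\frac{\delta^2KA^2}{H_r^2}+o_p(1)\le\frac14+o_p(1). \tag{14}$$

We may assume that no subset is requested twice. Each requested subset is a function of earlier answers, so the next answer has its ordinary Gaussian conditional law. Along any transcript, the squared standardized differences of the conditional means sum to the left side of (14), evaluated at the family requested. This is the Cholesky decomposition of that quadratic form.

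The chain rule thus bounds the conditional Kullback–Leibler divergence between the transcript laws by $1/8+o_p(1)$. The data and the seed have the same law under both hypotheses. By Pinsker's inequality, the total variation distance between the procedure's two views is at most $1/4+o(1)$.

Under one hypothesis, the error is consequently at least $\delta/2$ with probability at least $3/8-o(1)$. Remove the prior event $Z>20$ and take $\nu$ large. Some fixed $\gamma$ with $Z\le20$ then has error at least $\delta/2$ with probability at least $1/4$. This proves (12). □

### 4.4 Proof of Theorem 2.4

For (i), average the estimators of Corollary 3.4, using independent randomization at each worker. Their linear terms average to the linear term of $\widehat\theta_N$, and their centered remainders are independent. Hence
$$\|\bar\theta-\widehat\theta_N\|_2\le C\big(m^{-5/6}K^{-1/2}+e^{-c\rho}+N^{-1}\big).$$
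This proves (i), since $m\ge\rho\ge CL$.

For (ii) and (iii), suppose $\rho\le cL$ with $c\le1$. Then $\Lambda\le cL$ and $\Lambda\le c^{3/2}\sqrt{L^3/m}$, so $\Lambda\le ch$. If $m\le L$, then $h=L$. Otherwise, $h\ge\Lambda\ge\log L$.

Take $r=\lfloor L/20\rfloor$ in Theorem 4.4. We have $\sqrt Ne^{-5r}\ge N^{1/4}$ and $H_r\ge\frac12e^{c_1h}$ for an absolute $c_1>0$. When $c$ is small, $A\le e^{c_1h/2}$. Both lower bounds follow.

It remains to prove the upper bound in (ii). Put $r=\lceil L\rceil$. If $m\ge C_1r$, apply Proposition 3.3 with $d=1$ and $a=\sqrt{C_1r^3/m}$. Averaging gives error at most $Ce^{\pi a}N^{-1/2}\le e^{Ch}N^{-1/2}$. If $m<C_1r$, then $h\ge cL$, and the zero estimator suffices. □

**Corollary 4.5 (The cube-root law for bias).** *Let $Q\ge4$ and let $m$ exceed a constant. Consider single-worker $Q$-refit procedures whose mean squared error is at most one throughout $\mathcal M(B)$. Their least worst-case bias lies between $e^{-C\rho}$ and $e^{-c\rho}$.*

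*Proof.* Corollary 3.4 gives the upper bound. Conversely, let a procedure have worst-case bias $b$. Averaging $K$ independent copies gives error at most $b+K^{-1/2}$.

Let $c$ be the constant in (12). Choose $r=\lceil C\rho\rceil$ with $C$ so large that $cH_r/A\ge2$. Let $K$ be the least integer with $K^{-1/2}\le ce^{-5r}/2$. Then (12) gives $b\ge K^{-1/2}\ge e^{-C'\rho}$. □

## 5. Refits versus synchronization

The comparison is sharpest when blocks have logarithmic size. Below, final estimates are projected onto the ball of radius $2B$ about the origin.

**Theorem 5.1.** *Under Assumption 2.2 there is a constant $C_3$ with the following property. Suppose $C_3L\le m\le C_4L$ for a fixed $C_4$. Each of the following resources gives $\sqrt N\|\widetilde\theta-\widehat\theta_N\|_2\to0$, uniformly over models with the same regularity constants:*

*(a) four refits per worker and one global Newton step;*

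*(b) $O(L^{p+2})$ adaptively chosen refits per worker and no Newton step.*

*In contrast, a linear refit procedure with error $O(N^{-1/2})$ uniformly over the one-parameter models of Theorem 2.4(iii) requires $Q\ge N^{c'}$. Here $c'>0$ depends on $C_4$.*

*Proof.* For the last assertion, Theorem 2.4(iii) forces $m\Lambda^2\ge cL^3$. Since $\Lambda\le2\sqrt{\lambda m}$, we obtain $\log_2Q\ge\lambda\ge cL^3/(4m^2)\ge c''L$.

For (a) and (b), we use the following fact from Appendix A. Fix a small $\varepsilon\le1/(20B\sqrt p)$. With probability at least $1-Ce^{-c|S|}$, a subsample is *regular*. Its fit is then a root of the mean score $s_S$ within $\varepsilon$ of $\theta_0$. On the $3\varepsilon$-ball about $\theta_0$, the second derivatives of $s_S$ are bounded by a constant, and
$$\|s_S(\theta)-s_S(\theta')\|\ge\|\theta-\theta'\|/(2B). \tag{15}$$

**(a)** Use (6) with $d=1$, $a=L/(8\pi)$ and $r=\lceil L\rceil$. The bias is $O(N^{-7/8})$. By (9) and Assumption 2.2, each output has $L^4$ norm $O(N^{1/8})$. The average $\theta^{(0)}$ therefore satisfies
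$$\|\theta^{(0)}-\theta_0\|_4=O(N^{1/8}K^{-1/2})=O(N^{-3/8}\sqrt L).$$
Appendix A also gives $\|\widehat\theta_N-\theta_0\|_4=O(N^{-1/2})$.

Suppose the full sample is regular. If $\theta^{(0)}$ lies in the $3\varepsilon$-ball, Taylor's theorem bounds the distance from the Newton update to $\widehat\theta_N$ by $C\|\theta^{(0)}-\widehat\theta_N\|^2$. Outside that ball, projection gives the same bound, with any convention for an undefined update. The irregular event contributes an exponentially small amount. The final $L^2$ distance is thus $O(N^{-3/4}L)$.

**(b)** Consider (6) with $a=d=\lceil L\rceil$ and $r=C_5d$, for a large integer $C_5$. Proposition 3.3 applies when $C_3$ is large. It gives bias at most $1/N$ and remainder at most $C/m$, so the average of these estimators has the required accuracy. Each worker's list contains at most $16N^3$ subsamples, with total absolute weight at most $N^6$. We show how to infer almost all of these fits.

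Every listed subsample has expected size at least $C_1r/8$. For large $C_5$, the following event therefore has probability at least $1-N^{-4}$: all listed subsamples, all blocks and the full sample are regular, and $\max_i\bar s(X_i)\le N$. Work on this event.

A worker first computes its full-block fit $\check\theta$. Let $\mathcal B$ be the closed ball of radius $2\varepsilon$ about $\check\theta$. It contains every listed fit. Let $z(\theta)$ collect the monomials in $(\theta-\check\theta)/(2\varepsilon)$ of degree at most $CL$. Treat the label systems for $J$ and $D$ separately, and put
$$x(I,\theta)=\mathbf 1_I\otimes z(\theta)\in\mathbb R^q,\qquad q=O(L^{p+1}).$$
On $\mathcal B$ we have $\|x(I,\theta)\|^2\le q$.

Apply Cauchy's estimates to the total score of each label group, on the polydisc of radius $8\varepsilon$ about $\check\theta$. They give an unknown $p\times q$ matrix $\Gamma$, with $\|\Gamma\|\le N^3$, such that
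$$\big\||S_I|\,s_{S_I}(\theta)-\Gamma x(I,\theta)\big\|\le N^{-20}\qquad(\theta\in\mathcal B). \tag{16}$$

Start with $\Omega=N^{-24}I_q$ and process the listed sets $I$ in order:

- If some $\theta\in\mathcal B$ satisfies $x(I,\theta)^\top\Omega^{-1}x(I,\theta)\le1$, use it in place of the fit.
- Otherwise, refit on $S_I$ and add $xx^\top$ to $\Omega$, where $x=x(I,\widehat\theta(S_I))$.

Each actual refit at least doubles $\det\Omega$. The eigenvalues of $\Omega$ stay between $N^{-24}$ and $N^4$, so there are $O(qL)=O(L^{p+2})$ refits. The worker enforces this cap, and returns zero if it would be exceeded.

By (16), every vector added to $\Omega$ satisfies $\|\Gamma x\|\le N^{-20}$. An accepted substitute $\theta$ therefore satisfies
$$\|\Gamma x(I,\theta)\|^2\le\|\Gamma\Omega\Gamma^\top\|\le N^{-18}+16N^{-37}.$$
Equations (15) and (16) imply $\|\theta-\widehat\theta(S_I)\|\le CN^{-9}$. The substitutions change the worker's output by at most $CN^{-3}$. Projection and the fourth-moment bound on $\widehat\theta_N$ limit the contribution of the exceptional event to $O(N^{-1})$ in $L^2$. □

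Table 2: Resources for centralized accuracy at $C_3L\le m\le C_4L$, for fixed-dimensional analytic likelihoods.

| Method | Refit cap per worker | Newton steps |
|---|---|---|
| Best linear jackknife | $N^{\Theta(1)}$ necessary and sufficient | 0 |
| Adaptive nonlinear refitting | $O(L^{p+2})$ sufficient | 0 |
| Estimator (6), then Newton | 4 sufficient | 1 |

## 6. Limitations and research agenda

The lower bounds concern access to a black box through unweighted subsamples. They do not cover weighted fits, resampling with replacement, derivative messages, or formulas tailored to a known likelihood. They are minimax bounds, so the hard models depend on the sample size. The budget $Q$ caps every worker, as elapsed time would; it is not an average over workers.

The upper bounds assume expansions of every order, which is stronger than the assumptions of Boucher and GPT-6.1 (2026). Constants have not been optimized, and no claim is made about performance at moderate sample sizes. The procedure in Theorem 5.1(b) saves refits, but it still examines polynomially many subsets.

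Three questions remain open here: the exact frontier for $Q\le3$, the least number of adaptive refits in fixed dimension, and the effect of a limit on transmitted bytes.

## 7. Conclusion

Over estimators with an all-orders expansion, $Q\ge4$ subsample refits reduce the worst-case bias to $\exp\{-\Theta((m\Lambda^2)^{1/3})\}$ at no first-order cost in variance. No refit procedure with bounded mean squared error does better on this class. Four refits already allow a number of workers within a polylogarithmic factor of $N$. For fixed-dimensional analytic likelihoods, reaching blocks of logarithmic size costs a linear jackknife polynomially many refits, while four refits and one Newton synchronization suffice.

## A. Proof of Proposition 2.3

Let $\mathbb H$ be the Hilbert space of square-integrable holomorphic $\mathbb C^p$-valued functions on the ball in Assumption 2.2. On the ball of half the radius, each $v\in\mathbb H$ and its first two derivatives are bounded by $C\|v\|$.

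Put $s_0=\mathbb Es(X,\cdot)$ and $\varphi(x)=s(x,\cdot)-s_0$. The variable $\varphi(X)$ is centered and has subexponential norm. Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko, 1986) gives, for its mean $\bar\varphi$ over $n$ observations,
$$\mathbb P(\|\bar\varphi\|>x)\le2e^{-cn\min(x^2,x)},\qquad \|\bar\varphi\|_q\le C\big(\sqrt{q/n}+q/n\big). \tag{17}$$

Choose $\varepsilon>0$ small, and then $\eta>0$ small, so that every $\|v\|<\eta$ satisfies two conditions:

- The Jacobian of $s_0+v$ is within $1/(2B)$ of $-\mathcal I$ on the complex $3\varepsilon$-ball about $\theta_0$.
- $\|v(\theta_0)\|\le\varepsilon/(2B)$.

The map $\theta\mapsto\theta+\mathcal I^{-1}(s_0(\theta)+v(\theta))$ is then a contraction of the closed $\varepsilon$-ball into itself, with ratio $1/2$. Its fixed point $f(v)$ is a uniform limit of holomorphic iterates, and hence is holomorphic in $v$. Cauchy's estimates give
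$$f(v)=\theta_0+\sum_{j\ge1}A_j[v,\dots,v],\qquad \|A_j[v,\dots,v]\|\le\varepsilon(\|v\|/\eta)^j,$$
with bounded symmetric multilinear maps $A_j$. Let $h_j(x_1,\dots,x_j)$ be the real part of $A_j[\varphi(x_1),\dots,\varphi(x_j)]$. These kernels are degenerate and have all moments.

Call $S$ *regular* if $\|\bar\varphi\|\le\eta/2$ and the fit is a root within $\varepsilon$ of $\theta_0$. By (17) and Assumption 2.2, this fails with probability at most $Ce^{-cn}$. On the regular event, the Jacobian bound gives (15), the second derivatives of $s_S$ are bounded, and $\widehat\theta(S)=f(\bar\varphi)$. In particular, (17) and the fourth-moment assumption control the fit: on this event its error has $L^4$ norm $O(n^{-1/2})$, which is the form used in Theorem 5.1(a).

Write $x=\sqrt{r/n}+r/n$. On the regular event, the remainder in (1) is at most $2\varepsilon(\|\bar\varphi\|/\eta)^r$. By (17), its $L^2$ norm is at most $(Cx)^r$.

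Unconditionally, the remainder has $L^4$ norm at most $C^r(1+x)^r$. Its $L^2$ contribution from the irregular event is therefore at most $C^r(1+x)^re^{-cn/4}$. This is at most $(C'x)^r$: for $r\le n$ use $e^{-y}\le(b/y)^b$ with $b=r/2$, and for $r>n$ use $x\ge1$. This proves (1). □
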